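# Path-Based Spectral Clustering: A Short Proof of the Eigengap and Accuracy Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study spectral clustering in the longest-leg path distance (LLPD) for low-dimensional clusters surrounded by many high-dimensional outliers. Little, Maggioni and Murphy showed that, after denoising, the largest eigengap of the normalized Laplacian gives the number of clusters and the principal eigenvectors give the correct labels. We give a short, self-contained proof of their theorem. A single comparison with the matrix that averages over clusters controls both the eigenvalues and every row of the spectral embedding, so no entrywise eigenvector perturbation theorem is needed. A deterministic packing bound replaces the probabilistic analysis of cluster balance. The proof has explicit constants and allows a wider range of kernel scales.

## 1. Introduction

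Clusters in high-dimensional data are often long and thin, so that two points of one cluster may be farther apart than two points of different clusters. Path-based distances address this by declaring two points close when one can be reached from the other in short steps through the data (Fischer and Buhmann, 2003; Chang and Yeung, 2008).

Little, Maggioni and Murphy (2020), cited below as LMM, analyzed spectral clustering in such a distance. Their main result, Theorem 3.10 in the numbering of arXiv:1712.06206, guarantees that the number of clusters and all labels are recovered, even when outliers far outnumber cluster points. In this article we reprove that theorem in full. The only outside results used, beyond basic measure theory and linear algebra, are Weyl's eigenvalue inequality and Cayley's count of labeled trees.

### 1.1 Summary of Results

We keep the plan of LMM: connect the clusters, remove the noise, and analyze a nearly block diagonal matrix. Its three longest steps are replaced.

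First, *the spectral analysis reduces to one comparison*. LMM divide each cluster into a core and a halo, estimate four kinds of matrix entries, perturb in two stages, and then apply the $\ell^\infty$ eigenvector theorem of Fan, Wang and Zhong (2018). We compare the normalized weight matrix directly with the orthogonal projection $Q$ that averages over clusters. The error is dominated entrywise by a matrix $F$ with $F=FQ$. This identity gives a bound for each embedded point in a few lines.

Second, *cluster balance requires no probability*. LMM compare the numbers of outliers attached to different clusters, using upper and lower Chernoff bounds in two noise regimes. We show by packing that the surviving outliers, all together, number no more than the smallest cluster.

Third, *the volume estimate for tubes follows from one integral identity*. This replaces the two-sided packing estimates and their case analysis.

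**Article outline.** Section 2 recalls the method and earlier work. Section 3 states the model and the theorem. Section 4 contains the two probabilistic estimates. Section 5 contains the deterministic results and completes the proof, and Section 6 concludes. The appendices prove the sampling and matrix estimates.

### 1.2 Notation

| Symbol | Meaning |
|---|---|
| $d,\ D,\ K$ | Intrinsic dimension, ambient dimension, number of clusters |
| $k,\ \theta$ | Denoising parameters; $k$ is $k_{\mathrm{nse}}$ in LMM |
| $G(Z)$ | Graph on a finite set $Z$ joining points at Euclidean distance at most $\theta$ |
| $B_r(x)$ | Closed ball of radius $r$ about $x$ |
| $B(S,\tau)$ | The tube $\bigcup_{y\in S}B_\tau(y)$ |
| $\mathcal H^d,\ \operatorname{vol}$ | Hausdorff measure, Lebesgue measure on $\mathbb R^D$ |
| $\omega$ | Volume of the unit ball of $\mathbb R^D$ |
| $\Vert\cdot\Vert$ | Euclidean norm of a vector, operator norm of a matrix |

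## 2. Background

### 2.1 Spectral Clustering

Let $W$ be a symmetric nonnegative $N\times N$ matrix with positive degrees $\deg_i=\sum_jW_{ij}$. Put
$$M_{ij}=\frac{W_{ij}}{\sqrt{\deg_i\deg_j}},\qquad L_{\mathrm{SYM}}=I-M .$$
Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $L_{\mathrm{SYM}}$, and let the columns of $\Phi\in\mathbb R^{N\times K}$ be orthonormal eigenvectors for the first $K$ of them. The *spectral embedding* sends point $i$ to row $i$ of $\Phi$. The *row-normalized embedding* of Ng, Jordan and Weiss (2002) rescales each row to unit length.

Following Vu (2018), an embedding is a *perfect representation* of a partition if, for some $R>0$, distances within parts are at most $R$ and distances between parts are at least $4R$. This is the sense in which LMM establish perfect accuracy.

Single linkage, stopped at $K$ groups, recovers the partition from such an embedding. So does $K$-means with furthest point initialization. Indeed, the initialization selects one point from each part. A center in the convex hull of a part is within $R$ of all points of that part and at least $3R$ from all others, so every iteration returns the true partition.

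### 2.2 Background on LLPD

For a finite set $Z\subset\mathbb R^D$, the LLPD is
$$\rho^Z(x,y)=\min\ \max_j\|z_{j+1}-z_j\|,$$
where the minimum is over finite sequences in $Z$ from $x$ to $y$. Thus $\rho^Z(x,y)\le\theta$ exactly when $x$ and $y$ lie in one component of $G(Z)$. We work with components throughout.

Components of random neighborhood graphs are treated by Penrose (2003). Maier, Hein and von Luxburg (2009) use them to identify clusters in noise. The class of cluster sets below, and the covering argument for connectivity, are due to Arias-Castro (2011).

### 2.3 Row-Wise Eigenvector Bounds

The theorem of Davis and Kahan (1970) controls an eigenspace as a whole, whereas perfect accuracy requires control of each row of $\Phi$. General deterministic row-wise bounds are given by Fan, Wang and Zhong (2018) and Damle and Sun (2020). Boedihardjo, Deng and Strohmer (2020) treat unnormalized Laplacians, and Lin, Pan, Zhang and Zhou (2026) treat kernel matrices of high-dimensional mixtures. None of these results is used here.

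Our argument is closest to those of McSherry (2001) and Vu (2018) for planted partitions. From them we borrow the splitting of a projected vector into two errors, and the use of a vector that is constant on a cluster. We apply the splitting to a coordinate vector and bound both errors deterministically, by the residual inequalities that underlie the Davis–Kahan theorem.

## 3. Data Model and Main Theorem

### 3.1 The Low Dimensional Large Noise (LDLN) Model

For $S\subset\mathbb R^D$, let $\nu_S(A)$ be $\mathcal H^d(S\cap A)$ divided by the $\mathcal H^d$ measure of the $d$-dimensional unit ball. Given $\kappa\ge1$ and $\epsilon_0>0$, the class $\mathcal S_d(\kappa,\epsilon_0)$ consists of the connected sets $S$ for which $\nu_S$ is finite and
$$\kappa^{-1}s^d\le\nu_S(B_s(y))\le\kappa s^d\qquad(y\in S,\ 0<s<\epsilon_0).\tag{1}$$

**Definition 3.1 (LDLN data).** Let $S_1,\dots,S_K\in\mathcal S_d(\kappa,\epsilon_0)$ and $\tau\ge0$. The cluster regions $\mathcal X_l=B(S_l,\tau)$ lie in a set $\mathcal X$ of finite volume, and the least distance between two of them is $\delta>0$. The noise region $\tilde{\mathcal X}=\mathcal X\setminus\bigcup_l\mathcal X_l$ has positive volume.

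The data $X=X_1\cup\dots\cup X_K\cup\tilde X$ consist of independent points. The $n_l$ *cluster points* of $X_l$ are uniform on $\mathcal X_l$, and the $\tilde n$ *noise points* of $\tilde X$ are uniform on $\tilde{\mathcal X}$. Uniformity refers to volume, except that on $\mathcal X_l$ it refers to $\mathcal H^d$ when $\tau=0$.

Write $n_{\min}=\min_ln_l$ and $V=\max_l\nu_{S_l}(\mathbb R^D)$. The balance parameters are
$$\zeta_n=\frac{\sum_ln_l}{n_{\min}},\qquad \zeta_\theta=\frac{\sum_l\operatorname{vol}(B(\mathcal X_l,\theta)\setminus\mathcal X_l)}{\min_l\operatorname{vol}(B(\mathcal X_l,\theta)\setminus\mathcal X_l)} .$$
The only property of $\zeta_\theta$ that we use is $\zeta_\theta\ge1$.

**Definition 3.2 (Denoised data).** A point of $X$ is retained if its $k$th nearest neighbor in $\rho^X$, not counting the point itself, is at LLPD at most $\theta$. The retained points form $X_N=\{x_1,\dots,x_N\}$. Equivalently, $X_N$ is the union of the components of $G(X)$ with more than $k$ points.

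### 3.2 Main Result

**Theorem 3.3 (LMM, Theorem 3.10, with explicit constants).** *Fix $k\ge1$, $t\in(0,1)$ and any $C_1>0$, and put*
$$C_2=\Big(\frac{t\operatorname{vol}(\tilde{\mathcal X})}{2e\omega}\Big)^{1/D},\qquad C_3=10k,\qquad C_4=\frac17 .$$
*Consider LDLN data with $\tau\le\frac{C_1}{8}n_{\min}^{-1/(d+1)}$, where $n_{\min}$ exceeds a constant depending only on $k,t,C_1,K,d,D,\kappa,\epsilon_0,V$. Suppose that*
$$C_1n_{\min}^{-\frac1{d+1}}\le\theta\le C_2\,\tilde n^{-\frac{k+1}{kD}},\tag{2}$$
$$C_3(\zeta_n+\zeta_\theta)\,\theta\le\sigma\le C_4\,\delta\,\big(\log(\zeta_n+\zeta_\theta)\big)^{-1/2},\tag{3}$$
*and let $W_{ij}=\exp(-\rho^{X_N}(x_i,x_j)^2/\sigma^2)$. Then, with probability at least $1-t$:*

*(i) the gap $\lambda_{K+1}-\lambda_K$ is strictly larger than every other gap between consecutive eigenvalues of $L_{\mathrm{SYM}}$;*

*(ii) $X_N$ has a partition $A_1,\dots,A_K$, with $X_l\subset A_l$, of which the spectral embedding is a perfect representation, with or without row normalization. In particular, spectral clustering labels every cluster point correctly.*

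**Remark 3.4.** The statement corresponds to that of LMM as follows.

- Their bound on $\tilde n$ says that the interval (2) is nonempty. For $\tilde n=0$ its upper end is $+\infty$.
- Their bound on $\tau$ is printed with the exponent $-(d+1)$, while their proof uses $-1/(d+1)$. The hypothesis above covers both.
- Their "with high probability" is made explicit by $t$. The constant $C_2$ depends on the failure probability in their proof as well, through their Theorem 4.9.

## 4. Finite Sample Analysis of LLPD

Randomness is needed for only two facts: each graph $G(X_l)$ is connected, and $G(\tilde X)$ has no large component.

### 4.1 Upper-Bounding Within-Cluster LLPD

Put $c=(\kappa^32^{D+d}V)^{-1}$. The next two results are proved in Appendix A.

**Lemma 4.1.** *Let $0<r<\epsilon_0/2$ and $\tau\le r$. For every $y\in S_l$, a uniform point of $\mathcal X_l$ lies in $B_{2r}(y)$ with probability at least $cr^d$.*

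**Theorem 4.2.** *Let $0<r<\epsilon_0/2$ and $\tau\le r\le\theta/8$, and put $m=K\kappa Vr^{-d}$. Then $\bigcup_l\mathcal X_l$ is covered by at most $m$ balls of radius $\theta$. With probability at least $1-m\exp(-cn_{\min}r^d)$, every $G(X_l)$ is connected.*

### 4.2 Lower-Bounding the $k$NN LLPD of Noise Points

The following is the first moment argument of LMM (Theorem 4.9), organized by spanning trees.

**Theorem 4.3.** *Put $q=\omega\theta^D/\operatorname{vol}(\tilde{\mathcal X})$. The probability that $G(\tilde X)$ has a component with more than $k$ points is at most $\tilde n^{k+1}(eq)^k$.*

*Proof.* Such a component contains a tree on $k+1$ points. A prescribed tree is present with probability at most $q^k$, as one sees by integrating out one leaf at a time. By Cayley's formula there are $(k+1)^{k-1}$ trees on $k+1$ labeled vertices. Since $j!\ge(j/e)^j$, the union bound is at most
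$$\binom{\tilde n}{k+1}(k+1)^{k-1}q^k\le\frac{e^{k+1}}{(k+1)^2}\,\tilde n^{k+1}q^k\le\tilde n^{k+1}(eq)^k.\qquad\blacksquare$$

## 5. Performance Guarantees for Spectral Clustering

### 5.1 Nearly Block Constant Weights

The spectral step needs only bounds on the weights, and no ultrametric structure. Its proof is in Appendix B.

**Theorem 5.1.** *Let $N>K$, and partition $\{1,\dots,N\}$ into sets $A_1,\dots,A_K$ of sizes $N_l\ge N/\zeta$. Let $W$ be symmetric, with $W_{ij}\in[1-\eta,1]$ when $i,j$ lie in the same set and $W_{ij}\in[0,b]$ otherwise, where $0\le\eta<1$ and $b\ge0$. Put*
$$\varepsilon=\frac{\eta+2\zeta b}{1-\eta}.$$

*(a) If $\varepsilon<1/4$, then $\lambda_{K+1}-\lambda_K$ is strictly the largest eigengap of $L_{\mathrm{SYM}}$.*

*(b) If $\varepsilon\le1/60$, the row-normalized embedding is a perfect representation of the partition.*

*(c) If $\varepsilon\sqrt\zeta\le1/20$, the embedding without row normalization is a perfect representation of the partition.*

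### 5.2 LLPD Spectral Clustering with Thresholding

#### 5.2.1 Supporting Lemma

Part (a) below is Lemmas 5.10 and 5.11 of LMM in the language of components. Part (b) replaces their analysis of cluster balance.

**Lemma 5.2.** *Let $k<n_{\min}$ and $0<\theta\le\delta/(4k)$. Suppose that each $X_l$ lies in a single component of $G(X)$, and that each component of $G(\tilde X)$ has at most $k$ points.*

*(a) There is a partition $A_1,\dots,A_K$ of $X_N$, with $X_l\subset A_l$, such that $\rho^{X_N}\le\theta$ within parts and $\rho^{X_N}\ge\delta/2$ between parts.*

*(b) If $\bigcup_l\mathcal X_l$ is covered by at most $m$ balls of radius $\theta$, then $X_N$ contains at most $5^Dkm$ noise points.*

*Proof.* A component of $G(X)$ has more than $k$ points if and only if it contains a cluster point. Hence $X_N=\bigcup_lA_l$, where $A_l$ is the component containing $X_l$.

(a) From any point of $X_N$, take a path in $G(X)$ with the fewest edges to a cluster point. Its vertices other than the last are distinct and lie in one component of $G(\tilde X)$, so it has at most $k$ edges. Thus $X_N\subset\bigcup_lB(X_l,k\theta)$.

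These $K$ neighborhoods are at mutual distance at least $\delta-2k\theta\ge\delta/2>\theta$, so no edge joins two of them. Since $A_l$ is connected and contains $X_l$, it lies in $B(X_l,k\theta)$. The $A_l$ are therefore disjoint, and any path in $X_N$ between two of them has a step of length at least $\delta/2$. Within $A_l$ we have $\rho^{X_N}\le\theta$, because the whole component is retained.

(b) Each component of $G(\tilde X)$ that meets $X_N$ contains a point adjacent to a cluster point. Choose one such point from each. The chosen points are more than $\theta$ apart, and each is within $2\theta$ of the center of a covering ball.

For a given center, the balls of radius $\theta/2$ about these points are disjoint and lie in a ball of radius $5\theta/2$, so there are at most $5^D$ of them. Hence at most $5^Dm$ noise components meet $X_N$, and each has at most $k$ points. ∎

#### 5.2.2 Proof of Theorem 3.3

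Put $\zeta=\zeta_n+1$, so that $2\le\zeta\le\zeta_n+\zeta_\theta$. Condition (3) gives $20k\theta\le\sigma\le\delta/(7\sqrt{\log2})$. We use it only through its consequences
$$\theta\le\frac{\delta}{4k},\qquad10\,\zeta^{1/4}\theta\le\sigma\le\frac{\delta}{7\sqrt{\log\zeta}}.\tag{4}$$

Let $r=\frac{C_1}{8}n_{\min}^{-1/(d+1)}$ and $m=K\kappa Vr^{-d}$. Then $\tau\le r\le\theta/8$. Also $m$ is a constant multiple of $n_{\min}^{d/(d+1)}$, and $n_{\min}r^d$ is a constant multiple of $n_{\min}^{1/(d+1)}$. So for large $n_{\min}$,
$$r<\epsilon_0/2,\qquad k<n_{\min},\qquad5^Dkm\le n_{\min},\qquad m\exp(-cn_{\min}r^d)\le t/2 .$$
The upper bound in (2) gives $\tilde n^{k+1}(eq)^k\le(t/2)^k\le t/2$. By Theorems 4.2 and 4.3, the hypotheses of Lemma 5.2 hold with probability at least $1-t$.

On this event, Lemma 5.2(b) gives
$$N\le\sum_sn_s+n_{\min}=\zeta n_{\min}\le\zeta|A_l|\qquad\text{for every }l .$$
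By Lemma 5.2(a), Theorem 5.1 applies with $\eta=1-e^{-\theta^2/\sigma^2}$ and $b=e^{-\delta^2/(4\sigma^2)}$. By (4),
$$\eta\le\frac{\theta^2}{\sigma^2}\le\frac1{100\sqrt\zeta},\qquad b\le\zeta^{-12}.$$
Therefore
$$\varepsilon\le\varepsilon\sqrt\zeta\le\frac{1/100+2^{-9}}{99/100}<\frac1{60},$$
and all three conclusions of Theorem 5.1 hold. ∎

**Remark 5.3.** The proof shows that (3) may be weakened to (4), in which $\zeta_\theta$ does not appear. For conclusion (i) and for the row-normalized embedding, the lower bound $\sigma\ge10\theta$ suffices in (4), since it already gives $\varepsilon<1/60$.

### 5.3 Comparison with the Original Guarantees

LMM derive their main theorem from three statements for a general nonincreasing kernel $f_\sigma$ with values in $[0,1]$. These also follow from the results above.

*Ultrametric spectral clustering (their Theorem 5.5).* In their model the ultrametric inequality bounds each cluster's diameter by $\theta$, and distinct clusters are at least $\epsilon_{\mathrm{sep}}$ apart. So Theorem 5.1 applies with $\eta=1-f_\sigma(\theta)$, $b=f_\sigma(\epsilon_{\mathrm{sep}})$ and $\zeta=\zeta_N:=\max_lN/N_l$. Their conditions for the eigengap and for accuracy are, respectively,
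$$5\eta_1+4\eta+6\zeta b+\beta\le\frac12,\qquad\eta_1+\eta+\zeta b+\beta\le\frac{C}{K^3\zeta^2}.$$
Here $\eta_1\ge0$, $C$ is an absolute constant, and $\beta$ is an unspecified second-order term. One may take $\beta=0$ and $C=1/200$. The first condition then gives $5\eta+8\zeta b<1$, which is equivalent to $\varepsilon<1/4$. The second gives $\varepsilon\sqrt\zeta\le2/199<1/60$.

*Thresholded LLPD (their Theorem 5.12).* Its hypotheses are those of Lemma 5.2, expressed through LLPD. So the preceding paragraph applies with $\epsilon_{\mathrm{sep}}=\delta/2$. That theorem also asserts, for the chosen $\theta,k$ and large $n_{\min}$, that $\zeta_N\le2\zeta_n+3k\zeta_\theta$ with high probability. Lemma 5.2(b) gives the stronger bound $\zeta_N\le\zeta_n+1$ deterministically, once $n_{\min}\ge5^Dkm$.

*The range of scales (their Corollary 5.14).* This assumes (2) and $\theta\le\delta/(4k)$, so Section 5.2.2 gives the same partition, with $\zeta=\zeta_n+1$. With suitable constants, their range of $\sigma$ says that $f_\sigma(\theta)\ge9/10$ and $f_\sigma(\delta/2)\le1/(20(\zeta_n+k\zeta_\theta))$. Then $5\eta+8\zeta b\le9/10$, and Theorem 5.1(a) gives the eigengap.

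## 6. Conclusions and Future Directions

The guarantees for LLPD spectral clustering follow from two properties of one neighborhood graph and one matrix comparison. For the row-normalized embedding, perfect accuracy requires only that $\varepsilon$ be below an absolute constant, as the eigengap does. The factor $K^3\zeta_N^2$ in the accuracy condition of LMM, whose optimality in $K$ they left open, is therefore unnecessary. Without row normalization, $\sqrt{\zeta_N}$ suffices.

The argument depends on every pair of points in a cluster having weight close to one. It would be useful to find an equally short treatment of sparsified LLPD Laplacians, where this fails.

## Appendix A. Proofs from Section 4

### Proof of Lemma 4.1

Write $S=S_l$, $\nu=\nu_S$ and $T=B(S,\tau)$. If $\tau=0$, then (1) shows that the probability is at least $r^d/(\kappa V)\ge cr^d$. Let $\tau>0$. By Fubini's theorem, for every Borel set $A$ and every $s>0$,
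$$\int_{\mathbb R^D}\nu(A\cap B_s(x))\,dx=\omega s^D\nu(A).\tag{5}$$

First take $A=\mathbb R^D$ and $s=2\tau$. For $x\in T$, the ball $B_{2\tau}(x)$ contains a ball of radius $\tau$ centered on $S$. By (1) and (5),
$$\kappa^{-1}\tau^d\operatorname{vol}(T)\le\omega(2\tau)^DV.\tag{6}$$

Next take $A=B_r(y)$ and $s=\tau$. If the integrand is nonzero at $x$, there is a point $z\in S\cap B_r(y)\cap B_\tau(x)$. Then $x\in T\cap B_{2r}(y)$, and the integrand is at most $\nu(B_{2\tau}(z))\le\kappa(2\tau)^d$. Hence
$$\kappa(2\tau)^d\operatorname{vol}(T\cap B_{2r}(y))\ge\omega\tau^D\kappa^{-1}r^d.\tag{7}$$
Dividing (7) by (6) gives $\operatorname{vol}(T\cap B_{2r}(y))/\operatorname{vol}(T)\ge cr^d$. ∎

### Proof of Theorem 4.2

Points of $S_l$ that are more than $2r$ apart are centers of disjoint balls of radius $r$. By (1), there can be at most $\kappa Vr^{-d}$ of them. Let $Y_l$ be a maximal such set. Every point of $S_l$ is within $2r$ of $Y_l$, so every point of $\mathcal X_l$ is within $3r\le\theta$ of $Y_l$. This proves the covering claim.

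By Lemma 4.1 and a union bound, with probability at least $1-m\exp(-cn_{\min}r^d)$ the ball $B_{2r}(y)$ meets $X_l$ for all $l$ and all $y\in Y_l$. The closed balls $B_{4r}(x)$, $x\in X_l$, then cover $S_l$, and each meets $S_l$ because $\tau\le r$.

If $G(X_l)$ were disconnected, $X_l$ would split into two nonempty sets at distance greater than $\theta\ge8r$. The two corresponding unions of balls would be disjoint closed sets that together cover $S_l$ and each meet it. This is impossible, since $S_l$ is connected. ∎

## Appendix B. Proof of Theorem 5.1

Each of the three hypotheses implies $\varepsilon<1/4$, which we assume throughout.

### B.1 Comparison with the Averaging Projection

Let $Q_{ij}=1/N_l$ if $i,j\in A_l$ for some $l$, and $Q_{ij}=0$ otherwise. Let $J$ have all entries $1/N$. Both are orthogonal projections, $Q$ has rank $K$, and $JQ=J$. Put $E=M-Q$.

For $i\in A_l$ we have $(1-\eta)N_l\le\deg_i\le(1+\zeta b)N_l$. Consequently
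$$\frac{1-\eta}{1+\zeta b}\le N_lM_{ij}\le\frac1{1-\eta}\quad(j\in A_l),\qquad0\le NM_{ij}\le\frac{\zeta b}{1-\eta}\quad(j\notin A_l).$$
So $|E_{ij}|\le F_{ij}$ for all $i,j$, where
$$F=\frac{(\eta+\zeta b)\,Q+\zeta b\,J}{1-\eta}.$$
This matrix satisfies $\|F\|\le\varepsilon$ and $F=FQ$. Entrywise domination gives $\|E\|\le\|F\|$, and also $\|Ee_i\|\le\|Fe_i\|=\|FQe_i\|$ for each coordinate vector $e_i$. Thus
$$\|E\|\le\varepsilon,\qquad\|Ee_i\|\le\varepsilon\|Qe_i\|.\tag{8}$$

### B.2 The Largest Spectral Gap

Weyl's inequality states that the $j$th smallest eigenvalues of two real symmetric matrices differ by at most the operator norm of their difference. Apply it to $L_{\mathrm{SYM}}$ and $I-Q$:
$$|\lambda_j|\le\varepsilon\quad(j\le K),\qquad|\lambda_j-1|\le\varepsilon\quad(j>K).\tag{9}$$
The $K$th gap is at least $1-2\varepsilon>1/2$, and every other gap is at most $2\varepsilon<1/2$. This proves (a).

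### B.3 The Spectral Embedding

Let $\Pi=\Phi\Phi^{\mathsf T}$. The linear isometry $\Phi:\mathbb R^K\to\mathbb R^N$ maps row $i$ of $\Phi$ to $\Pi e_i$, so we may regard $\Pi e_i$ as the embedded point. Expanding any vector $x$ in eigenvectors of $L_{\mathrm{SYM}}$ and using (9) gives
$$(1-\varepsilon)\|\Pi x\|\le\|Mx\|,\qquad(1-\varepsilon)\|(I-\Pi)x\|\le\|(I-M)x\|.\tag{10}$$

Fix $i\in A_l$, and write $e_i=u_l+v$ with $u_l=Qe_i=\mathbf 1_{A_l}/N_l$. Since $Qv=0$ and $Qu_l=u_l$, we have $Mv=Ev$ and $(I-M)u_l=-Eu_l$. Moreover
$$\Pi e_i-u_l=\Pi v-(I-\Pi)u_l.$$
By (10) and then (8),
$$\|\Pi e_i-u_l\|\le\frac{\|Ev\|+\|Eu_l\|}{1-\varepsilon}\le\frac{\|Ee_i\|+2\|Eu_l\|}{1-\varepsilon}\le\frac{3\varepsilon}{1-\varepsilon}\|u_l\|\le4\varepsilon\|u_l\|.\tag{11}$$

The vectors $u_1,\dots,u_K$ are orthogonal, with $\|u_l\|=N_l^{-1/2}$. If $K$ centers are at mutual distance at least $\Delta>0$ and every point is within $\Delta/10$ of its own center, the representation is perfect with $R=\Delta/5$. We check this in both cases.

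For (b), note that $\Pi e_i\ne0$ by (11). For nonzero $x$ and $u$,
$$\Big\|\frac{x}{\|x\|}-\frac{u}{\|u\|}\Big\|\le\frac{2\|x-u\|}{\|u\|}.$$
So the normalized point is within $8\varepsilon$ of $u_l/\|u_l\|$. These centers are $\sqrt2$ apart, and $8\varepsilon\le8/60<\sqrt2/10$.

For (c), the centers $u_l$ satisfy $\|u_l-u_s\|^2=1/N_l+1/N_s\ge4/N$ for $l\ne s$. By (11), each point is within $4\varepsilon\sqrt{\zeta/N}\le\frac1{10}\cdot\frac2{\sqrt N}$ of its center. ∎
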